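\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newcommand{\M}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\sob}[2]{\|#1\|_{(#2)}}
\newcommand{\fil}[1]{\|#1\|_{\mathrm{fil}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Rad}{Rad}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
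\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{Generalization of Graph Neural Networks under Model Mismatch\\ is Second-Order Accurate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A graph neural network (GNN) is often trained on a graph sampled from one manifold and deployed on a deformed one. We determine the order of the resulting generalization gap. For an $\eps$-graph with $N$ nodes on a manifold of dimension $d\ge3$ and a mismatch of size $\gamma$, the gap is at most a constant times $\eps^2+(N\eps^d)^{-1}+\gamma$. The best radius gives $N^{-2/(d+2)}+\gamma$. This improves the bound $(\log N/N)^{1/d}+\gamma$ of Wang, Cervi\~no and Ribeiro, and it is faster than the rate $N^{-2/(d+4)}$ known for eigenpairs of graph Laplacians. In dimensions one and two the best sampling rates are $N^{-1/2}$ and $(\log N/N)^{1/2}$. We prove matching lower bounds on every manifold, in every dimension and for every admissible radius. The upper bound is uniform over networks of fixed depth and arbitrary width. It needs neither bandlimited signals nor eigengaps, and it allows deformations that are large on a small region. The proof rests on a spectral-norm estimate for graph filters, which also improves the known convergence rate of graph Laplacian eigenvalues.
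\end{abstract}

\section{Introduction}
A GNN is useful only if its training error predicts its error on new data, and new data rarely come from exactly the training model. Wang, Cervi\~no and Ribeiro \cite{WCR} formalized this for geometric graphs. The training graph connects $N$ random points of a $d$-dimensional manifold whenever they are within distance $\eps$, and the test risk is computed on a deformation of size $\gamma$. Their main theorem takes $\eps\asymp N^{-1/(d+4)}$ and bounds the gap between the two risks by
\begin{equation}\label{eq:old}
C_1\frac{\eps}{\sqrt N}+C_2\frac{\sqrt{\log(1/\delta)}}{N}+C_3\Big(\frac{\log N}{N}\Big)^{1/d}+C_4\gamma .
\end{equation}
It gives no lower bound and does not describe the effect of the radius.

We find the true order of the gap. In the energy norm, the graph approximates the manifold with error $\eps+(N\eps^d)^{-1/2}$. A risk depends only on the $L^2$ error, and a duality argument shows that the energy error enters the $L^2$ error through its square. We carry out this argument in operator norm, so that one event controls all filters and all hidden features.

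The contributions are the following.
\begin{enumerate}
\item We bound the gap at the node level (Theorem \ref{thm:node}) and at the graph level (Theorem \ref{thm:graph}). For $d\ge3$ the exponent $1/d$ in \eqref{eq:old} becomes $2/(d+2)$, and it is attained on a sparser graph.
\item We show that the node-level bound is sharp up to constants, jointly in $N$, $\eps$ and $\gamma$ (Theorem \ref{thm:lower}). This also shows that \eqref{eq:old} cannot hold at its stated radius when $d\le3$.
\item We cover bounded measurable signals, multilayer networks of any width, and mismatches that are small only on average.
\item We prove that graph filters and graph Laplacian eigenvalues converge at the same rate (Proposition \ref{prop:filter}).
\end{enumerate}
The paper is theoretical. All proofs are in the appendix.

\section{Related Works}
\subsection{In-Distribution Generalization of GNNs}
The sampling terms of \eqref{eq:old} come from \cite{WCR2}. The recent framework of Keriven and Viegas \cite{KV} for learning from a single graph also lists $(\log N/N)^{1/d}$ as the rate for manifold networks. We use the Rademacher calculus for networks with $\ell^1$-bounded weights \cite{BM}. We apply it only to the limiting network, whose values at the nodes are independent.

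\subsection{Out-of-Distribution Generalization of GNNs}
The closest work is \cite{WCR}. Its mismatch term relies on the stability theory of \cite{WRR}, requires a uniformly small deformation, and contains the inverse of an eigengap. Stability on a fixed graph under perturbations of the sample points is studied in \cite{NBR}, with bounds that depend on the kernel bandwidth and the sample size.

\subsection{GNNs and Manifold Neural Networks}
Chew, Needell and Perlmutter \cite{CNP} prove convergence of GNNs to manifold neural networks (MNNs) at rate $N^{-2/(d+6)}$, up to logarithms, for bandlimited signals. For eigenpairs of graph Laplacians, the variational method of \cite{BIK} led to the rates $N^{-1/(2d)}$ \cite{GGHS} and $N^{-1/(d+4)}$ \cite{CG}, again up to logarithms. The best rate that we know on general manifolds is $N^{-2/(d+4)}$ up to logarithms, obtained by Garc\'ia Trillos, Li and Venkatraman \cite{GLV} through $H^{-1}$ estimates. They also show that this rate is minimax for eigenpairs in $H^1$ over $C^2$ densities. Our estimates concern $L^2$ errors and smooth densities, so there is no conflict.

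Related results include homogenization on Euclidean Poisson clouds \cite{AV}, central limit theorems and first-order expansions for the spectrum \cite{LGLS,BP}, and approximation of the heat semigroup \cite{CW}. On a known manifold, estimators that do not use a graph can be faster \cite{CD}.

Several of our tools are classical. The squaring of the energy error is the Aubin--Nitsche argument from finite elements \cite{Ciarlet}. Comparing resolvents on different spaces through an identification map follows Post \cite{Post}. The use of the geodesic flow for nonlocal energies comes from \cite{BIK}. The Hilbert--Schmidt estimate for functions of operators is an elementary case of \cite{BS}, and our concentration tool is the matrix Efron--Stein inequality of \cite{PMT}.

\section{Neural Networks on Manifolds}
Let $\M\subset\reals^{\mathsf M}$ be a smooth, compact, connected submanifold of dimension $d\geq 1$ without boundary. Let $\mu$ be a probability measure on $\M$ with a smooth positive density $\rho$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mu)$. The weighted Laplacian and its form are
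\begin{equation}\label{eq:lap}
\cL v=-\frac1{2\rho}\operatorname{div}(\rho^2\nabla v),\qquad
\cE(v,v')=\frac12\int_\M\nabla v\cdot\nabla v'\,\rho^2\dd\mathrm{vol}.
\end{equation}
The eigenvalues are $0=\lambda_1<\lambda_2\le\cdots$, with orthonormal eigenfunctions $\phi_k$. A filter with frequency response $h$ is the operator $h(\cL)$. An MNN with $L$ layers starts from a scalar input $f_0^1=f$ and computes
\begin{equation}\label{eq:mnn}
f_l^p=\sigma\Big(\sum_{q=1}^{F_{l-1}}h_l^{pq}(\cL)f_{l-1}^q\Big),\qquad 1\le p\le F_l,\quad 1\le l\le L,
\end{equation}
where $F_0=F_L=1$. Its output is $\Phi(\bH,\cL,f)=f_L^1$, where $\bH$ is the collection of filters.

\section{Geometric Graph Neural Networks}
Let $x_1,\dots,x_N$ be independent samples from $\mu$, with empirical measure $\mu_N$. With $\alpha_d$ the volume of the unit ball of $\reals^d$, the graph $\bG$ has weights
\begin{equation}\label{eq:weights}
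[\bW]_{ij}=\frac{k_\eps(x_i,x_j)}N,\qquad k_\eps(x,y)=\frac{d+2}{\alpha_d\,\eps^{d+2}}\,\mathbf 1\{|x-y|\le\eps\},
\end{equation}
and Laplacian $\bL=\operatorname{diag}(\bW\mathbf 1)-\bW$. The constant $(d+2)/\alpha_d$, also used in \cite{WCR2}, is the one for which $\bL$ approximates $\cL$. Its reciprocal is printed in \cite{WCR}.

We give $\reals^N$ the inner product $\langle u,u'\rangle_N=N^{-1}\sum_iu_iu_i'$ and write $Pv=(v(x_i))_{i\le N}$. The GNN $\Phi(\bH,\bL,Pf)$ is \eqref{eq:mnn} with $\bL$ and $Pf$ in place of $\cL$ and $f$.

\section{Generalization of GNNs to Model Mismatch}
\subsection{Manifold Model Mismatch}
The training model has input $f$ and target $g$. The test model is a closed Riemannian manifold $\M^\tau$ with a probability measure $\mu_\tau$ of positive continuous density $\rho_\tau$, an input $f_\tau$ and a target $g_\tau$. Its Laplacian $\cL_\tau$ is defined on $L^2(\mu_\tau)$ by the form in \eqref{eq:lap}. The two models are related by a $C^1$ diffeomorphism $\tau:\M\to\M^\tau$.

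\begin{definition}\label{def:mis}
Let $\varsigma_1(x),\dots,\varsigma_d(x)$ be the singular values of the tangent map of $\tau$ at $x$, and let
\[
\theta(x)=\max_i|\log\varsigma_i(x)|+\Big|\log\frac{\rho_\tau(\tau(x))}{\rho(x)}\Big|,\qquad m=\max\{d,3\}.
\]
Fix a constant $\Theta\geq1$. The mismatch has size at most $\gamma$ if $\theta\le\Theta$ everywhere and
\[
\|\theta\|_{L^{m/2}(\mu)}+\|f_\tau\circ\tau-f\|_{L^2(\mu)}+\|g_\tau\circ\tau-g\|_{L^1(\mu)}\le\gamma .
\]
\end{definition}

In \cite{WCR}, the map $\tau:\M\to\M$ moves points by at most $\gamma$, its Jacobian is everywhere within $\gamma$ of the identity, and $f_\tau=f$ and $g_\tau=g$ are Lipschitz. For small $\gamma$, with $\mu_\tau$ the image of $\mu$, such a mismatch has size $O(\gamma)$. Definition \ref{def:mis} also admits a distortion of order one on a set of measure $\gamma^{m/2}$.

\subsection{Generalization of GNNs on Node-Level}
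\begin{definition}\label{def:filter}
Fix $s>1+d/4$. For a Lipschitz function $h$ on $[0,\infty)$ with a limit at infinity, let
\[
\fil h=|h(\infty)|+\operatorname*{ess\,sup}_{\lambda\ge0}\,(1+\lambda)^{s+1}|h'(\lambda)| .
\]
The hypothesis class $\cH$ is any set of $L$-layer networks, of arbitrary hidden widths, such that $\sum_q\fil{h_l^{pq}}\le C_L$ for all $l$ and $p$.
\end{definition}

The filters $\sum_{k<K_0}h_ke^{-k\lambda}$ of \cite{WCR}, with $K_0$ fixed and bounded coefficients, have bounded norm for every $s$. The decay at infinity required in \cite{WCR} corresponds to $s=d$, which is more than we need when $d\ge2$. The term $h(\infty)$ allows skip connections.

\begin{assumption}[Bounded signals]\label{as:1}
The functions $f$ and $g$ are bounded and measurable.
\end{assumption}
\begin{assumption}[Activation]\label{as:2}
The function $\sigma$ is $1$-Lipschitz and $\sigma(0)=0$.
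\end{assumption}
\begin{assumption}[Loss]\label{as:3}
The loss $\ell$ is $1$-Lipschitz in each argument and $\ell(y,y)=0$.
\end{assumption}

Lipschitz continuity in the second argument is also used in the proof in \cite{WCR}. The empirical risk, the statistical risk and the generalization gap are
\begin{gather*}
R_\bG(\bH)=\frac1N\sum_{i=1}^N\ell\big([\Phi(\bH,\bL,Pf)]_i,g(x_i)\big),\qquad
R_{\M^\tau}(\bH)=\int_{\M^\tau}\ell\big(\Phi(\bH,\cL_\tau,f_\tau),g_\tau\big)\dd\mu_\tau,\\
GA_\tau=\sup_{\bH\in\cH}|R_{\M^\tau}(\bH)-R_\bG(\bH)| .
\end{gather*}
We write $R_\M$ and $GA_{\mathrm{id}}$ when the test model equals the training model. For $t\ge1$ define
\begin{equation}\label{eq:rate}
r_t(N,\eps,d)=\eps^2+\frac{t}{N\eps^d}+\kappa\sqrt{\frac tN},\qquad
\kappa^2=\begin{cases}1,&d=1,\\ \log(1/\eps),&d=2,\\ \eps^{2-d},&d\ge3.\end{cases}
\end{equation}
For $d\ge3$ the last term is the geometric mean of the first two and can be dropped.

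\begin{theorem}\label{thm:node}
Let $\cH$ be as in Definition \ref{def:filter} and let Assumptions \ref{as:1}--\ref{as:3} hold. There are $\eps_0,C_0>0$, depending only on $(\M,\rho)$, with the following property. Suppose that
\begin{equation}\label{eq:range}
0<\delta\le1/e,\qquad \eps\le\eps_0,\qquad N\eps^d\ge C_0\log(N/\delta).
\end{equation}
Then with probability at least $1-\delta$, for every $\gamma$ and every mismatch of size at most $\gamma$,
\begin{equation}\label{eq:main}
GA_\tau\le C\bigg(\eps^2+\frac{\log(1/\delta)}{N\eps^d}+\kappa\sqrt{\frac{\log(1/\delta)}N}+\gamma\bigg).
\end{equation}
The constant $C$ depends only on $\M,\rho,s,C_L,L,\Theta,\|f\|_\infty$ and $\|g\|_\infty$. In particular, for fixed $\delta$ and $\eps\asymp N^{-1/(d+2)}$,
\[
GA_\tau\lesssim\gamma+\begin{cases}N^{-1/2},&d=1,\\ (\log N/N)^{1/2},&d=2,\\ N^{-2/(d+2)},&d\ge3.\end{cases}
\]
\end{theorem}
\begin{proof}
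See Appendix \ref{app:node}.
\end{proof}

Condition \eqref{eq:range} reaches the connectivity scale up to a constant. The next theorem shows that the bound is attained throughout this range, already by a very small hypothesis class.

\begin{theorem}\label{thm:lower}
Let $\sigma$ be the ReLU, let $\ell(y,y')=|y-y'|$, and let $\cH$ consist of the two one-layer networks with $h(\lambda)=0$ and $h(\lambda)=e^{-\lambda}$. For every $(\M,\rho)$ there are bandlimited $f,g$ and constants $c,\eps_1,C_1>0$ such that, whenever $N\ge 2$, $\eps\le\eps_1$ and $N\eps^d\ge C_1\log N$,
\[
\mathbb P\big(GA_{\mathrm{id}}\ge c\,r_1(N,\eps,d)\big)\ge c .
\]
Moreover, for each $\gamma\in[0,1]$ there is a dilation $\tau$ of size $\gamma$ such that, with probability at least $c$,
\[
\max\{GA_{\mathrm{id}},GA_\tau\}\ge c\,\big(r_1(N,\eps,d)+\gamma\big).
\]
\end{theorem}
\begin{proof}
See Appendix \ref{app:lower}.
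\end{proof}

\paragraph{Remark 1.}
At the radius $\eps\asymp N^{-1/(d+4)}$ of \cite{WCR}, the worst-case sampling error has exact order $N^{-2/(d+4)}$. For $d\ge4$ this is already smaller than \eqref{eq:old}. For $d\le3$ it is larger, so \eqref{eq:old} fails in these dimensions for $\gamma=0$ and small fixed $\delta$. The best radius is smaller: it gives average degree $N^{2/(d+2)}$ in place of $N^{4/(d+4)}$.

\paragraph{Remark 2.}
The radius controls a trade-off. A large radius blurs the geometry and costs $\eps^2$. A small radius costs the inverse of the average degree. The proof of Theorem \ref{thm:lower} shows that, for a suitable input, both effects slow down diffusion on the graph, so they cannot cancel. The lower bound concerns the graph \eqref{eq:weights} and is not a minimax bound over all estimators.

\medskip
The main step toward Theorem \ref{thm:node} is a statement about filters alone.

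\begin{proposition}\label{prop:filter}
Assume \eqref{eq:range} and let $r=r_{\log(1/\delta)}(N,\eps,d)$. With probability at least $1-\delta/2$, every filter with $h(\infty)=0$ satisfies
\[
\bigg\|h(\bL)-\frac1N\Big[\sum_{k:\,1+\lambda_k\le\eps^{-2}}h(\lambda_k)\phi_k(x_i)\phi_k(x_j)\Big]_{i,j}\bigg\|_{\mathrm{op}}\le Cr\fil h ,
\]
and the ordered eigenvalues $\lambda_{k,N}$ of $\bL$ satisfy $|(1+\lambda_{k,N})^{-1}-(1+\lambda_k)^{-1}|\le Cr$ for all $k\le N$. Here $C$ depends only on $\M,\rho$ and $s$.
\end{proposition}
\begin{proof}
See Appendix \ref{app:filter}.
\end{proof}

\subsection{Extension to Graph Classification}
Consider $K$ models $(\M_j,\mu_j,f_j)$ of dimensions $d_j$ with labels $y_j\in\reals$. Each has a graph with parameters $(N_j,\eps_j)$ and a mismatch $\tau_j$, whose size is defined without the target term. Let $\bar\Phi_{\bG_j}(\bH)$ be the average of the GNN output over the $j$-th graph. Let $\bar\Phi_{\tau_j}(\bH)$ be the integral of the MNN output over the $j$-th test model. The gap is now
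\[
GA_\tau=\sup_{\bH\in\cH}\Big|\sum_{j=1}^K\ell(\bar\Phi_{\tau_j}(\bH),y_j)-\sum_{j=1}^K\ell(\bar\Phi_{\bG_j}(\bH),y_j)\Big| .
\]

\begin{theorem}\label{thm:graph}
Suppose that each model satisfies the hypotheses of Theorem \ref{thm:node} with $\delta/K$ in place of $\delta$, and that $\tau_j$ has size at most $\gamma_j$. Then with probability at least $1-\delta$,
\[
GA_\tau\le\sum_{j=1}^KC^{(j)}\big(r_{\log(K/\delta)}(N_j,\eps_j,d_j)+\gamma_j\big),
\]
where $C^{(j)}$ depends on the $j$-th model as in Theorem \ref{thm:node}.
\end{theorem}
\begin{proof}
See Appendix \ref{app:graph}.
\end{proof}

\section{Conclusion}
The worst-case node-level gap of a GNN on an $\eps$-graph has order $r_1(N,\eps,d)+\gamma$. For $d\ge3$ this is the sum of the squared radius, the inverse degree and the mismatch. We assumed a smooth density and a manifold without boundary, and our constants may grow exponentially with the depth. We did not optimize the condition on $s$, and we do not claim a lower bound at the graph level.

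\appendix
\section{Proofs}
\subsection{Notation and Standard Facts}
We write $\lesssim$ for inequality up to a constant with the dependence allowed in the statement being proved. We take $\eps_0$ small and $C_0$ large as needed. Put
\[
n=N\eps^d,\qquad t=\log(1/\delta),\qquad r=r_t(N,\eps,d),\qquad \eta=\eps+\sqrt{t/n},\qquad m_*=\frac{2m}{m-2}.
\]
Then $1\le\kappa^2\le\eps^{1-d}$ and $\eta^2\lesssim r\lesssim\eta\lesssim1$. Let $Y=(1+\cL)^{-1}$, with eigenvalues $\nu_k=(1+\lambda_k)^{-1}$. Let $\sob vj=\|Y^{-j/2}v\|$ and $a(v,v')=\langle v,v'\rangle+\cE(v,v')$. Balls $B(x,\cdot)$ are geodesic. We use the following facts.
\begin{itemize}
\item \emph{Geometry.} If $|x-y|\le\eps$, then $|x-y|\le\operatorname{dist}(x,y)\le\eps+C\eps^3\le2\eps$. The Jacobian of $\exp_x$ at $w$ is $1+O(|w|^2)$. The geodesic flow preserves $|w|$ and the measure $\mathrm dw\dd\mathrm{vol}(x)$ on $T\M$.
\item \emph{Elliptic theory.} The norm $\sob\cdot j$ is equivalent to the norm of $H^j(\M)$. We have $H^1\subset L^{m_*}$, and $H^j\subset C(\M)$ for $j>d/2$. Weyl's law gives $\nu_k\asymp k^{-2/d}$.
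\item \emph{Local Weyl law} \cite{SV}. For a smooth vector field $\cX\not\equiv0$ there is $c>0$ such that $\sum_{\lambda_k\le\Lambda}\|\cX\phi_k\|^2=(c+o(1))\Lambda^{1+d/2}$ as $\Lambda\to\infty$. We need this only for the lower bound in dimension two.
\item \emph{Matrix Efron--Stein inequality} \cite{PMT}. Let $S$ be a bounded symmetric matrix function of $x_1,\dots,x_N$. Let $S^{(j)}$ be its value when $x_j$ is replaced by an independent copy, and let $\Sigma=\frac12\sum_j\E[(S-S^{(j)})^2\mid x_1,\dots,x_N]$. For every integer $p\ge1$, in Schatten norms,
\begin{equation}\label{eq:ES}
\big(\E\|S-\E S\|_{S_{2p}}^{2p}\big)^{1/2p}\le2\sqrt p\,\big(\E\|\Sigma\|_{S_p}^p\big)^{1/2p}.
\end{equation}
\end{itemize}

\subsection{From Energies to Filters}
The next lemma will be applied once to the graph and once to the mismatched manifold.

\begin{lemma}\label{lem:transfer}
Let $V\subset L^2(\mu)$ be the closed span of a set of the $\phi_k$. Let $\mathsf L\succeq0$ be self-adjoint with compact resolvent on a Hilbert space $H$. Write $A=1+\mathsf L$, with form $A(\cdot,\cdot)$ and form norm $\|\cdot\|_A$. Let $J:V\to H$ be linear and let $\varrho>0$. Suppose that for all $v\in V$, all $w\in H$ and all $u$ in the form domain,
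\begin{enumerate}
\item[(i)] $\|Jv\|\lesssim\|v\|$ and $\|Jv\|_A\lesssim\sob v1$;
\item[(ii)] $\big|\|Jv\|^2-\|v\|^2\big|\lesssim\varrho\sob v1^2$;
\item[(iii)] $\big|\|Jv\|_A^2-\sob v1^2\big|\lesssim\varrho\sob v2^2$;
\item[(iv)] $|\langle u,w\rangle-A(u,JYJ^*w)|\lesssim\sqrt\varrho\,\|u\|_A\|w\|$,
\end{enumerate}
whenever the right sides are finite. Then the decreasing eigenvalue sequences of $A^{-1}$ and $Y|_V$, padded with zeros, differ uniformly by $O(\varrho)$. Moreover, every filter with $h(\infty)=0$ satisfies
\[
\|h(\mathsf L)-Jh(\cL)J^*\|\lesssim\varrho\fil h .
\]
\end{lemma}

\begin{proof}
\emph{The resolvent.} Restrict $Y$ to $V$, and put $X=A^{-1}$ and $T=JY^{1/2}$. For $w\in H$ let $v=YJ^*w$. Then $\sob v2\lesssim\|w\|$ and $\langle w,Jv\rangle=\sob v1^2$. Condition (iv) says that $\|Xw-Jv\|_A\lesssim\sqrt\varrho\|w\|$. Expanding the square of this norm gives
\[
\langle w,(X-TT^*)w\rangle=\|Xw-Jv\|_A^2+\sob v1^2-\|Jv\|_A^2 .
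\]
By (iii), the self-adjoint operator $E_1=X-TT^*$ has norm at most $C'\varrho$ for some constant $C'$. By (ii), so does $E_2=T^*T-Y$. Hence
\begin{equation}\label{eq:inter}
XT-TY=E_1T+TE_2=U_1Y^{1/2}+X^{1/2}U_2,\qquad \|U_1\|+\|U_2\|\lesssim\varrho,
\end{equation}
where $U_1=E_1J$ and $U_2=X^{-1/2}TE_2$. Here $X^{-1/2}T$ is bounded by (i).

Let $\xi_i$ and $\nu_i$ be the decreasing eigenvalues of $X$ and $Y|_V$. Since $TT^*$ and $T^*T$ have the same nonzero eigenvalues, the min-max principle gives $|\xi_i-\nu_i|\le2C'\varrho$. Put $z_0=4C'\varrho$. Then $\xi_i>z_0$ implies $\xi_i\le2\nu_i$. As $s>1+d/4$,
\begin{equation}\label{eq:trace}
\sum_{\xi_i>z_0}\xi_i^{2s-2}+\sum_k\nu_k^{2s-2}\lesssim1 .
\end{equation}

\emph{General filters.} Let $\fil h=1$. We may assume $z_0<1$, since otherwise the claim is trivial. On $(0,1]$, the function $\omega_0(z)=h(1/z-1)/z$ satisfies $|\omega_0|\le1$ and $|\omega_0'(z)|\le2z^{s-2}$. Let $\omega(z)=\omega_0(\max\{z,z_0\})$. Then $|h(1/z-1)-z\omega(z)|\le2z_0$. In operator norm it follows that
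\[
h(\mathsf L)=\omega(X)TT^*+O(\varrho),\qquad Jh(\cL)J^*=T\omega(Y)T^*+O(\varrho).
\]
Since $T^*=Y^{1/2}J^*$, it suffices to bound $\Xi=(\omega(X)T-T\omega(Y))Y^{1/2}$.

In eigenbases of $X$ and $Y$ we have $\Xi_{ik}=(\omega(\xi_i)-\omega(\nu_k))T_{ik}\sqrt{\nu_k}$. Let $z_{ik}=\max\{\xi_i,\nu_k\}$. Integrating the bound on $\omega_0'$ and using $s>1$ gives
\[
|\omega(\xi_i)-\omega(\nu_k)|\lesssim z_{ik}^{s-2}\,\mathbf 1\{z_{ik}>z_0\}\,|\xi_i-\nu_k| .
\]
By \eqref{eq:inter}, $(\xi_i-\nu_k)T_{ik}=\sqrt{\nu_k}(U_1)_{ik}+\sqrt{\xi_i}(U_2)_{ik}$. Therefore
\[
|\Xi_{ik}|^2\lesssim\big(\xi_i^{2s-2}\mathbf 1\{\xi_i>z_0\}+\nu_k^{2s-2}\big)\big(|(U_1)_{ik}|^2+|(U_2)_{ik}|^2\big).
\]
Every row and every column of $U_1$ and $U_2$ has $\ell^2$ norm $O(\varrho)$. Summing and using \eqref{eq:trace} bounds the Hilbert--Schmidt norm of $\Xi$ by $O(\varrho)$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:filter}}\label{app:filter}
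Let $V=\operatorname{span}\{\phi_k:1+\lambda_k\le\eps^{-2}\}$, with orthogonal projection $\Pi$. Then $\dim V\lesssim\eps^{-d}$. Choose a maximal $\eps/10$-separated set $\{z_\alpha\}\subset\M$ and put $B_\alpha=B(z_\alpha,\eps/5)$. There are $O(\eps^{-d})$ centers, and the balls $B(z_\alpha,4\eps)$ have bounded overlap. For a function or tensor field $\psi$, define
\[
\psi^\sharp(x)=\sup_{B(x,2\eps)}|\psi|,\qquad
[\psi]_q=\Big(\eps^d\sum_\alpha\sup_{B(z_\alpha,3\eps)}|\psi|^q\Big)^{1/q},\qquad
Z=1+\eps^{-d}\sup_x\mu_N(B(x,2\eps)).
\]
The $B_\alpha$ cover $\M$. Also, on each ball the supremum of $|\psi|$ exceeds its infimum by at most $6\eps\sup|\nabla\psi|$. These two observations give
\begin{equation}\label{eq:amalgam}
\int(\psi^\sharp)^q\dd\mu_N\le Z[\psi]_q^q,\qquad \int(\psi^\sharp)^q\dd\mu\lesssim[\psi]_q^q,\qquad [\psi]_q\lesssim\|\psi\|_{L^q}+\eps[\nabla\psi]_q .
\end{equation}

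\begin{lemma}\label{lem:band}
Every $v\in V$ satisfies
\begin{enumerate}
\item[(a)] $[\nabla^jv]_2\lesssim\sob vj$ for $j=0,1,2$;
\item[(b)] $\|\nabla^jv\|_\infty\lesssim\min\{\eps^{-d/2}\sob vj,\ \kappa\sob v{j+1}\}$ for $j=0,1$;
\item[(c)] $[\nabla v]_{m_*}\lesssim\sob v2$.
\end{enumerate}
\end{lemma}
\begin{proof}
The rescaled Sobolev inequality reads
\[
\eps^d\sup_{B(z_\alpha,3\eps)}|\nabla^jv|^2\lesssim\sum_{i=0}^d\eps^{2i}\int_{B(z_\alpha,4\eps)}|\nabla^{j+i}v|^2\dd\mu .
\]
Sum over $\alpha$ and use $\sob v{j+i}\le\eps^{-i}\sob vj$. This gives (a), and hence the first bound in (b).

That bound holds at every scale $\eps\le1$ after enlarging the constant. Split $v=\sum_{i\ge0}v_i$, where $v_i$ has frequencies $4^{i-1}<1+\lambda\le4^i$. Then $\|\nabla^jv_i\|_\infty\lesssim2^{i(d/2-1)}\sob{v_i}{j+1}$. Since $\sum_{1\le 2^i\le2/\eps}2^{i(d-2)}\lesssim\kappa^2$, the Cauchy--Schwarz inequality gives the second bound.

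For (c), use \eqref{eq:amalgam}, the embedding $H^1\subset L^{m_*}$, and $\eps[\nabla^2v]_{m_*}\le\eps^{1-d/m}[\nabla^2v]_2$.
\end{proof}

The graph energy has mean $\E\langle Pv,\bL Pv'\rangle_N=(1-1/N)\cE_\eps(v,v')$, where
\[
\cE_\eps(v,v')=\frac12\iint k_\eps(x,y)(v(x)-v(y))(v'(x)-v'(y))\dd\mu(x)\dd\mu(y).
\]

\begin{lemma}\label{lem:bias}
For smooth $v$ and $v'$,
\[
|\cE_\eps(v,v')-\cE(v,v')|\lesssim\sob v2\min\{\eps\sob{v'}1,\ \eps^2\sob{v'}2\}.
\]
Moreover, $\cE_\eps(v,v)-\cE(v,v)\le C\eps^2\sob v1^2-c\eps^2\|\nabla^2v\|^2+C_v\eps^3$, where $c>0$ and only $C_v$ depends on $v$.
\end{lemma}
\begin{proof}
Write $y=\exp_xw$ and $c_w(z)=\exp_x(zw)$. Put $\zeta(z)=\mathrm dv(\dot c_w(z))$ and $\zeta'(z)=\mathrm dv'(\dot c_w(z))$, so that $v(y)-v(x)=\int_0^1\zeta$. Let $k_0=(d+2)/(\alpha_d\eps^{d+2})$.

The domain of $w$ lies between the balls of radii $\eps$ and $\eps+C\eps^3$. Replace it by the smaller ball, and replace the Jacobian by $1$. By Cauchy--Schwarz and invariance under the geodesic flow, each replacement costs $O(\eps^2\|\nabla v\|\|\nabla v'\|)$. Up to this error,
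\[
\cE_\eps(v,v')=\frac{k_0}2\int_\M\int_{|w|\le\eps}\rho(c_w(0))\rho(c_w(1))\Big(\int_0^1\zeta\zeta'\dd z-\Cov(\zeta,\zeta')\Big)\dd w\dd\mathrm{vol}(x),
\]
where the covariance refers to uniform $z\in[0,1]$.

In the first term, fix $z$ and change variables by the geodesic flow at time $z$. The integrand becomes
\[
\rho(c_w(-z))\rho(c_w(1-z))\,\mathrm dv(w)\,\mathrm dv'(w)=\big(\rho^2+(1-2z)\rho\,\mathrm d\rho(w)+O(\eps^2)\big)\,\mathrm dv(w)\,\mathrm dv'(w).
\]
The middle summand is odd in $w$, and $k_0\int_{|w|\le\eps}w\otimes w\dd w=I$. So the first term equals $\cE(v,v')+O(\eps^2\|\nabla v\|\|\nabla v'\|)$.

For the second term, $|\Cov(\zeta,\zeta')|\le\|\dot\zeta\|\min\{\|\zeta'\|,\|\dot\zeta'\|\}$ in $L^2[0,1]$, and $\dot\zeta=\nabla^2v(\dot c_w,\dot c_w)$. Flow invariance gives $k_0\iint\|\dot\zeta\|^2\lesssim\eps^2\|\nabla^2v\|^2$ and $k_0\iint\|\zeta'\|^2\lesssim\|\nabla v'\|^2$. This proves the first claim.

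For the second claim, Taylor's theorem gives $\Var\zeta=\frac1{12}\nabla^2v(w,w)^2+O_v(\eps^5)$. Finally, $k_0\int_{|w|\le\eps}\nabla^2v(w,w)^2\dd w\gtrsim\eps^2|\nabla^2v|^2$.
\end{proof}

Now let $A=I+\bL$, with $A(u,u')=\langle u,Au'\rangle_N$.

\begin{lemma}\label{lem:graph}
Under \eqref{eq:range}, with probability at least $1-\delta/2$ the following hold for all $v,v'\in V$ and $u\in\reals^N$:
\begin{enumerate}
\item[(G1)] $\|Pv\|_N\lesssim\|v\|$ and $\|Pv\|_A\lesssim\sob v1$;
\item[(G2)] $|\langle Pv,Pv'\rangle_N-\langle v,v'\rangle|\lesssim r\sob v1\sob{v'}1$;
\item[(G3)] $|A(Pv,Pv')-a(v,v')|\lesssim\sob v2\min\{r\sob{v'}2,\ \eta\sob{v'}1\}$;
\item[(G4)] $\|\bL Pv\|_N\lesssim(\eta/\eps)\sob v2$;
\item[(G5)] there is $\bar u\in V$ with $\sob{\bar u}1\lesssim\|u\|_A$ and $\|u-P\bar u\|_N\lesssim\eps\|u\|_A$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $p=\lceil t\rceil+m+3$, so that $p\lesssim t\lesssim n$. Each of the six random estimates below fails with probability at most $\delta/20$.

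\emph{Point counts.} Apply Chernoff's bound to the $O(N)$ balls $B(z_\alpha,3\eps)$. It gives $\mathbb P(Z>z)\le e^{-zn/2}$ for $z\ge C$. Consequently
\begin{equation}\label{eq:Z}
(\E Z^q)^{1/q}\lesssim1+q/n\qquad(q\ge1).
\end{equation}
With the required probability $Z\le C$. Likewise, every $B_\alpha$ contains at least $cn$ nodes.

\emph{Proof of (G1)--(G3).} Restrict $Y$ to $V$ and write $\tilde v=Y^{1/2}v$. Define positive semidefinite operators $S$ and $Q_j(x)$ on $V$ by
\[
\langle v,Sv\rangle=\|P\tilde v\|_A^2,\qquad
\langle v,Q_j(x)v\rangle=\tilde v(x)^2+\frac1N\sum_{i\ne j}k_\eps(x,x_i)(\tilde v(x)-\tilde v(x_i))^2 .
\]
Replacing $x_j$ by $x_j'$ gives $S-S^{(j)}=(Q_j(x_j)-Q_j(x_j'))/N$. For every $x$ we have
\[
\langle v,Q_j(x)v\rangle\lesssim Z\big(\tilde v(x)^2+(\nabla\tilde v)^\sharp(x)^2\big).
\]
By Lemma \ref{lem:band} and \eqref{eq:amalgam}, every $Q=Q_j(x)$ therefore satisfies the first two bounds in
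\begin{equation}\label{eq:Q}
\|Q\|\lesssim Z\eps^{-d},\qquad\|Y^{1/2}QY^{1/2}\|\lesssim Z\kappa^2,\qquad
\frac1N\sum_j\Big(Q_j(x_j)+\int Q_j\dd\mu\Big)\preceq CZ^2I ,
\end{equation}
and the third follows in the same way. Since $S\preceq N^{-1}\sum_jQ_j(x_j)$ and $\|Pv\|_N^2\le Z[v]_2^2$, we obtain (G1).

We now apply \eqref{eq:ES} to three matrices. We use $(B-B')^2\preceq2B^2+2B'^2$ for symmetric matrices, and $B^2\preceq\|B\|B$ for $B\succeq0$. Note that $\|Y\|_{S_p}\le\|Y\|_{S_d}\lesssim1$.
\begin{enumerate}
\item For $Y^{1/2}SY^{1/2}$, the bounds \eqref{eq:Q} give $\Sigma\preceq CZ^3\kappa^2N^{-1}Y$.
\item Consider the symmetric dilation $\left(\begin{smallmatrix}0&Y^{1/2}S\\SY^{1/2}&0\end{smallmatrix}\right)$. We have $Y^{1/2}Q^2Y^{1/2}\preceq\|Q\|Y^{1/2}QY^{1/2}$ and $QYQ\preceq\|Y^{1/2}QY^{1/2}\|Q$. Thus $\Sigma\preceq CZ^3N^{-1}\operatorname{diag}(\eps^{-d}Y,\kappa^2I)$. Since $\kappa^2(\dim V)^{1/p}\lesssim\kappa^2/\eps\le\eps^{-d}$, we get $\|\Sigma\|_{S_p}\lesssim Z^3/n$.
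\item For the matrix of the form $\|P\tilde v\|_N^2$, replace $Q_j(x)$ by the form $\tilde v(x)^2$. Its norm is $O(\kappa^2)$, and its averages under $\mu_N$ and $\mu$ are at most $CZY$. Thus $\Sigma\preceq CZ\kappa^2N^{-1}Y$.
\end{enumerate}
Combine \eqref{eq:ES}, \eqref{eq:Z} and Markov's inequality. In operator norm, the three matrices deviate from their means by $O(\kappa\sqrt{t/N})$, $O(\sqrt{t/n})$ and $O(\kappa\sqrt{t/N})$, respectively. The third estimate is (G2). The first two give (G3) by Lemma \ref{lem:bias}, because $\E A(Pv,Pv')=\langle v,v'\rangle+(1-1/N)\cE_\eps(v,v')$ and $1/N\le r\lesssim\eta$.

\emph{Proof of (G4).} Taylor's theorem gives
\[
[\bL Pv]_i=-\nabla v(x_i)\cdot b_i+O\big(Z(\nabla^2v)^\sharp(x_i)\big),\qquad b_i=\frac1N\sum_{j\ne i}k_\eps(x_i,x_j)\exp_{x_i}^{-1}x_j .
\]
Given $x_i$, the summands of $b_i$ are independent and bounded by $C/(\eps n)$, with total variance $O(1/(\eps^2n))$. The conditional mean of $b_i$ is $O(1)$, because $w$ integrates to zero over a ball and $\rho$ is Lipschitz. Bernstein's inequality gives $(\E|b_i|^p)^{1/p}\lesssim\eta/\eps$.

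Since $p\ge m$, Jensen's and Markov's inequalities give $(N^{-1}\sum_i|b_i|^m)^{1/m}\lesssim\eta/\eps$ with the required probability. Now (G4) follows from H\"older's inequality with $1/2=1/m+1/m_*$, together with \eqref{eq:amalgam} and Lemma \ref{lem:band}(a),(c).

\emph{Proof of (G5).} Let $u_\alpha$ be the mean of $u$ over the nodes in $B_\alpha$. Write $\alpha\sim\beta$ if $B_\alpha$ meets $B_\beta$. In that case all nodes in $B_\alpha\cup B_\beta$ are adjacent. Jensen's inequality and bounded overlap give
\[
\eps^d\sum_{\alpha\sim\beta}(u_\alpha-u_\beta)^2+\frac1N\sum_\alpha\sum_{x_i\in B_\alpha}(u_i-u_\alpha)^2
\lesssim\frac{\eps^d}{n^2}\sum_{|x_i-x_j|\le\eps}(u_i-u_j)^2\lesssim\eps^2\|u\|_A^2 .
\]
Take a smooth partition of unity $\chi_\alpha$ subordinate to the $B_\alpha$ with $|\nabla\chi_\alpha|\lesssim1/\eps$, and let $\hat u=\sum_\alpha u_\alpha\chi_\alpha$. On $B_\alpha$ we have $\nabla\hat u=\sum_{\beta\sim\alpha}(u_\beta-u_\alpha)\nabla\chi_\beta$. Hence
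\[
\|\hat u\|\lesssim\|u\|_N,\qquad[\nabla\hat u]_2\lesssim\|u\|_A,\qquad\|u-P\hat u\|_N\lesssim\eps\|u\|_A .
\]
Set $\bar u=\Pi\hat u$. Then $\sob{\bar u}1\le\sob{\hat u}1\lesssim\|u\|_A$ and $\|\hat u-\bar u\|\le\eps\sob{\hat u}1$. By \eqref{eq:amalgam} and Lemma \ref{lem:band}(a),
\[
\|P(\hat u-\bar u)\|_N\lesssim\|\hat u-\bar u\|+\eps[\nabla\hat u]_2+\eps[\nabla\bar u]_2\lesssim\eps\|u\|_A .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:filter}]
On the event of Lemma \ref{lem:graph}, we apply Lemma \ref{lem:transfer} with $J=P|_V$ and $\varrho=r$. Conditions (i)--(iii) follow from (G1)--(G3).

For (iv), let $v=YJ^*w$, so that $\sob v2\lesssim\|w\|_N$, and take $\bar u$ from (G5). Since $\langle P\bar u,w\rangle_N=a(\bar u,v)$,
\[
\langle u,w\rangle_N-A(u,Pv)=\langle u-P\bar u,\,w-APv\rangle_N+\big(a(\bar u,v)-A(P\bar u,Pv)\big).
\]
Bound the first term by (G1), (G4) and (G5), and the second by (G3). This gives
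\begin{equation}\label{eq:energy}
|\langle u,w\rangle_N-A(u,JYJ^*w)|\lesssim\eta\|u\|_A\|w\|_N ,
\end{equation}
and $\eta\lesssim\sqrt r$. The matrix in the proposition is $Jh(\cL)J^*$. For the eigenvalues, note also that $\nu_k<\eps^2\le r$ when $k>\dim V$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:node}}\label{app:node}
\paragraph{Step 1: uniform laws for the MNN.}
Let $\cK=\{v:\sob v{2s}\le1\}$. Let $\cF_l$ be the set of all layer-$l$ features of the networks in $\cH$ on $\M$, so that $\cF_0=\{f\}$. For a filter $h$ put $h_\circ=h-h(\infty)$. Then $|h_\circ(\lambda)|\le\fil h(1+\lambda)^{-s}$, and so
\begin{equation}\label{eq:smooth}
h_\circ(\cL)u\in\fil h\,\|u\|\,\cK .
\end{equation}
Let $\Rad(\cF)=\E\sup_{u\in\cF}|N^{-1}\sum_i\pm u(x_i)|$, with independent uniform signs. Since $2s>d/2$, point evaluations are uniformly bounded functionals for the Hilbert norm $\sob\cdot{2s}$. So $\cK$ is uniformly bounded and $\Rad(\cK)\lesssim N^{-1/2}$.

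Let $M_l=\sup_{u\in\cF_l}\|u\|_\infty$. By \eqref{eq:smooth}, each argument of $\sigma$ in layer $l$ lies in $C_L\operatorname{absconv}(\cF_{l-1})+C_LM_{l-1}\cK$. Thus $M_l\lesssim M_{l-1}$, and the contraction inequality gives
\[
\Rad(\cF_l)\le2C_L\big(\Rad(\cF_{l-1})+M_{l-1}\Rad(\cK)\big).
\]
By induction $M_l\lesssim1$ and $\Rad(\cF_l)\lesssim N^{-1/2}$ for $l\le L$. The same induction shows that these classes are separable in the supremum norm, so the suprema are measurable.

Contraction gives the same Rademacher bound for the losses $\ell(u,g)$ and for the products $uv=\frac14((u+v)^2-(u-v)^2)$ with $v\in\cK$. By symmetrization and McDiarmid's inequality, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:ulln}
|(\mu_N-\mu)(uv)|+|(\mu_N-\mu)\ell(u,g)|\lesssim\sqrt{t/N}\le r\qquad\text{for all }u\in\textstyle\bigcup_{l\le L}\cF_l,\ v\in\cK .
\end{equation}

\paragraph{Step 2: the graph.}
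Assume \eqref{eq:ulln} and the event of Lemma \ref{lem:graph}, and let $J=P|_V$. For $u\in\cF_l$, the part $h(\infty)$ of a filter commutes with sampling. Hence
\[
h(\bL)Pu-Ph(\cL)u=\big(h_\circ(\bL)-Jh_\circ(\cL)J^*\big)Pu+Jh_\circ(\cL)(J^*Pu-\Pi u)-P(I-\Pi)h_\circ(\cL)u .
\]
Each term has norm $O(r\fil h)$:
\begin{itemize}
\item For the first, use Proposition \ref{prop:filter}.
\item For the second, note that $\langle v,h_\circ(\cL)(J^*Pu-\Pi u)\rangle=(\mu_N-\mu)(u\,h_\circ(\cL)v)$ for $v\in V$. Then use \eqref{eq:smooth}, \eqref{eq:ulln} and (G1).
\item For the third, use \eqref{eq:smooth} and $2s-2>d/2$. Every $v\in\cK$ satisfies $\|(I-\Pi)v\|_\infty\lesssim\sob{(I-\Pi)v}{2s-2}\le\eps^2$.
\end{itemize}
Let $\Delta_l$ be the largest distance, in $\|\cdot\|_N$, between a layer-$l$ feature of the GNN and the corresponding sampled feature of the MNN. We have $\|h(\bL)\|\le\fil h$, and $\sigma$ is $1$-Lipschitz and commutes with $P$. So $\Delta_0=0$ and $\Delta_l\le C_L(\Delta_{l-1}+Cr)$. It follows that
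\begin{equation}\label{eq:outG}
\sup_{\bH\in\cH}\|\Phi(\bH,\bL,Pf)-P\Phi(\bH,\cL,f)\|_N\lesssim r .
\end{equation}
Together with \eqref{eq:ulln}, this gives $\sup_\bH|R_\bG(\bH)-R_\M(\bH)|\lesssim r$.

\paragraph{Step 3: the mismatch.}
This step is deterministic. We apply Lemma \ref{lem:transfer} on all of $L^2(\mu)$, with $\mathsf L=\cL_\tau$, the map $J_\tau v=v\circ\tau^{-1}$, and $\varrho=\gamma$. The case $\gamma=0$ follows by taking a limit. Since $\theta\le\Theta$, the map $J_\tau$ is an isomorphism on $L^2$ and on $H^1$, with norms bounded in both directions. A change of variables gives
\[
\langle J_\tau v,J_\tau v'\rangle=\int vv'(1+\beta)\dd\mu,\qquad
\cE_\tau(J_\tau v,J_\tau v')=\frac12\int\nabla v\cdot(I+\mathsf B)\nabla v'\,\rho^2\dd\mathrm{vol},
\]
where $\cE_\tau$ is the form of $\cL_\tau$ and $|\beta|+|\mathsf B|\lesssim\theta$. H\"older's inequality gives $\int\theta\psi^2\dd\mu\le\gamma\|\psi\|_{L^{m_*}}^2$. Taking $\psi=v$ and $\psi=|\nabla v|$ and using $H^1\subset L^{m_*}$ proves (ii) and (iii).

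For (iv), write $u=J_\tau\bar u$ and $v=YJ_\tau^*w$. With $A_\tau=1+\cL_\tau$ and $\theta^2\le\Theta\theta$,
\begin{align*}
|\langle u,w\rangle-A_\tau(u,J_\tau v)|&=|a(\bar u,v)-A_\tau(J_\tau\bar u,J_\tau v)|\\
&\lesssim\sob{\bar u}1\Big(\int\theta^2(v^2+|\nabla v|^2)\dd\mu\Big)^{1/2}\lesssim\sqrt\gamma\,\|u\|_{A_\tau}\|w\| .
\end{align*}

The operator $J_\tau^*J_\tau$ is multiplication by $1+\beta$. For $u\in\cF_l$ we therefore have
\[
h(\cL_\tau)J_\tau u-J_\tau h(\cL)u=\big(h_\circ(\cL_\tau)-J_\tau h_\circ(\cL)J_\tau^*\big)J_\tau u+J_\tau h_\circ(\cL)(\beta u).
\]
The first term is $O(\gamma\fil h)$ by Lemma \ref{lem:transfer}. So is the second, because
\[
\|h_\circ(\cL)(\beta u)\|\le\fil h\sup_{v\in\cK}\Big|\int\beta uv\dd\mu\Big|\lesssim\fil h\|\theta\|_{L^1}.
\]
The recursion of Step 2, now with initial error $\|f_\tau-J_\tau f\|\lesssim\gamma$, gives
\begin{equation}\label{eq:outT}
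\sup_{\bH\in\cH}\|\Phi(\bH,\cL_\tau,f_\tau)-J_\tau\Phi(\bH,\cL,f)\|_{L^2(\mu_\tau)}\lesssim\gamma .
\end{equation}
Finally, $|R_{\M^\tau}(\bH)-R_\M(\bH)|$ is at most the sum of the left side of \eqref{eq:outT}, of $\|g_\tau-J_\tau g\|_{L^1(\mu_\tau)}$, and of $\int|\beta|\,|\ell(\Phi(\bH,\cL,f),g)|\dd\mu$. All three are $O(\gamma)$, since the last loss is bounded by $M_L+\|g\|_\infty$. Adding Step 2 proves \eqref{eq:main}.\qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}
We take $\eps_1$ small and $C_1\ge5C_0$ large. Then \eqref{eq:range} holds for all $1\le t\le4\log N$.

We need an elementary fact. Let $\mathsf S$ be a sum of independent centered variables, each bounded by $b$, and let $\Var\mathsf S=\mathsf v^2$. Then for every constant $z$,
\begin{equation}\label{eq:anti}
\E|\mathsf S+z|\ge(\mathsf v-b)/4 .
\end{equation}
Indeed, if $\mathsf v\ge b$ then $\E\mathsf S^4\le4\mathsf v^4$, so H\"older's inequality gives $\E|\mathsf S|\ge\mathsf v/2$. Also $\E|\mathsf S+z|\ge\max\{|z|,\E|\mathsf S|-|z|\}$.

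\paragraph{The signals.}
A normalized eigenfunction $\phi$ with eigenvalue $\lambda$ satisfies $\sob\phi1^2=1+\lambda$ and $\|\nabla^2\phi\|^2\ge c(1+\lambda)^2-C(1+\lambda)$. By Lemma \ref{lem:bias}, we can fix one with $\lambda>0$ so large that, for all small $\eps$,
\begin{equation}\label{eq:negbias}
\cE_\eps(\phi,\phi)\le\lambda-c\eps^2 .
\end{equation}
Constants may now depend on $\phi$, and $\phi\in V$ for small $\eps$. Let $f=\phi+\|\phi\|_\infty\ge0$ and $g=e^{-\cL}f$. Heat semigroups preserve constants and positivity, so the ReLU has no effect. The heat filter has statistical risk zero on $\M$. Therefore
\begin{equation}\label{eq:GAe}
GA_{\mathrm{id}}\ge\|\mathbf e\|_{L^1(\mu_N)},\qquad\mathbf e=(e^{-\bL}-e^{-\lambda})P\phi .
\end{equation}
The zero filter gives $GA_{\mathrm{id}}\ge|(\mu_N-\mu)g|$. As $g$ is not constant, \eqref{eq:anti} gives $\E\,GA_{\mathrm{id}}\gtrsim N^{-1/2}$.

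\paragraph{The terms $\eps^2$ and $1/n$.}
Let $D=(\bL-\lambda)P\phi$, $A=I+\bL$ and $X=A^{-1}$. For $z\ge0$,
\[
e^{-z}-e^{-\lambda}+e^{-\lambda}(z-\lambda)\ge c\,\frac{(z-\lambda)^2}{1+z}.
\]
This follows from strict convexity and the behavior of both sides at $\lambda$ and at infinity. By the spectral theorem,
\[
\|\phi\|_\infty\|\mathbf e\|_{L^1(\mu_N)}\ge\langle P\phi,\mathbf e\rangle_N\ge-e^{-\lambda}\langle P\phi,D\rangle_N+c\langle D,XD\rangle_N .
\]
By \eqref{eq:negbias}, $\E\langle P\phi,D\rangle_N\le-c\eps^2$. Since $\|A\|\lesssim Z\eps^{-2}$, Cauchy--Schwarz and \eqref{eq:Z} give
\[
\E\langle D,XD\rangle_N\gtrsim\eps^2\,\E\big[\|D\|_N^2/Z\big]\ge\eps^2(\E\|D\|_N)^2/\E Z\gtrsim\eps^2(\E|D_1|)^2 .
\]
Condition on $x_1$ in the set $\{|\nabla\phi|\ge\frac12\|\nabla\phi\|_\infty\}$, which has positive measure. Up to an additive constant, $D_1$ is then the sum of the independent variables $N^{-1}k_\eps(x_1,x_j)(\phi(x_1)-\phi(x_j))$. They are bounded by $C/(\eps n)$ and have total variance at least $c/(\eps^2n)$. By \eqref{eq:anti}, $\E|D_1|\gtrsim1/(\eps\sqrt n)$. Hence
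\begin{equation}\label{eq:low1}
\E\,GA_{\mathrm{id}}\gtrsim\eps^2+1/n .
\end{equation}
This proves $\E\,GA_{\mathrm{id}}\gtrsim r_1$ for $d\ne2$.

\paragraph{The logarithm in dimension two.}
Let $d=2$, so that $N^{-1/2}\le\eps^2+1/n$. Put $J=P|_V$, $T=JY^{1/2}$ and $W=YJ^*D\in V$. We show that $\mathbf e$ is close to a multiple of $PW$, and then bound $PW$ from below.

\emph{(a) Comparison on the event of Lemma \ref{lem:graph}.} For $u\in\reals^N$ and $\bar u$ as in (G5),
\[
\langle u,D\rangle_N=\langle u-P\bar u,D\rangle_N+\big(A(P\bar u,P\phi)-a(\bar u,\phi)\big)-(1+\lambda)\big(\langle P\bar u,P\phi\rangle_N-\langle\bar u,\phi\rangle\big).
\]
By (G2)--(G5) this is $O(\eta\|u\|_A)$, that is, $\|X^{1/2}D\|_N\lesssim\eta$. The adjoint form of \eqref{eq:energy} is $\|(X-JYJ^*)X^{-1/2}\|\lesssim\eta$, and (G1) gives $\|T^*X^{-1/2}\|\lesssim1$. Thus
\[
\|XD-PW\|_N\lesssim\eta^2,\qquad\sob W1=\|T^*D\|\lesssim\eta .
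\]
By \eqref{eq:inter}, $\|XPW-PYW\|_N\lesssim r\sob W1\lesssim\eta^2$. So $\|X^2D\|_N\lesssim\eta^2+\|YW\|$. Uniformly for $z\ge0$,
\[
\frac{e^{-z}-e^{-\lambda}}{z-\lambda}=-\frac{e^{-\lambda}}{1+z}+O\big((1+z)^{-2}\big).
\]
Applying this function of $\bL$ to $D$ gives $\|\mathbf e+e^{-\lambda}PW\|_N\lesssim\eps^2+t/n+\|YW\|$ with probability at least $1-e^{-t}$. The left side is always $O(N^3)$, because $\|J\|^2\lesssim Z\lesssim N$ and $\|D\|_N\lesssim Z\eps^{-2}$. Integrating over $1\le t\le4\log N$ yields
\begin{equation}\label{eq:eW}
\E\|\mathbf e+e^{-\lambda}PW\|_N\lesssim\eps^2+1/n+\E\|YW\| .
\end{equation}

\emph{(b) Linearization.} For a fixed $v\in V$, let $U(v)=\langle D,Pv\rangle_N$. Define
\[
H_v(x,y)=k_\eps(x,y)(\phi(x)-\phi(y))(v(x)-v(y)),\qquad\psi_v=\int H_v(\cdot,y)\dd\mu(y)-\lambda\phi v .
\]
Then $U(v)=\frac1{2N^2}\sum_{i\ne j}H_v(x_i,x_j)-\lambda\mu_N(\phi v)$. We have $|H_v(x,y)|\lesssim\eps^{-2}\mathbf 1\{|x-y|\le\eps\}(\nabla v)^\sharp(x)$. By Lemma \ref{lem:band},
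\[
\|\psi_v\|\lesssim\sob v1,\qquad\|\psi_v\|_\infty+\|H_v\|_{L^2(\mu\otimes\mu)}\lesssim\eps^{-1}\sob v1 .
\]
Hoeffding's decomposition of a $U$-statistic now gives
\begin{equation}\label{eq:hoeff}
U(v)=\E U(v)+(\mu_N-\mu)\psi_v+\mathrm{Rem},\qquad(\E\,\mathrm{Rem}^2)^{1/2}\lesssim\frac{\sob v1}{N\eps}.
\end{equation}
In particular $\Var U(v)\lesssim\sob v1^2/N$. By Lemma \ref{lem:bias}, $|\E U(v)|\lesssim(\eps^2+1/N)\sob v2$.

From here on, sums over $k$ run over $\phi_k\in V$. Since $W=\sum_k\nu_kU(\phi_k)\phi_k$, we get $\|\E W\|\lesssim\eps^2+1/N$ and $\E\|Y(W-\E W)\|^2\lesssim N^{-1}\sum_k\nu_k^3\lesssim1/N$. So the right side of \eqref{eq:eW} is $O(\eps^2+1/n)$.

\emph{(c) The size of $W$.} We have $W(x)=U(G_x)$, where $G_x=\sum_k\nu_k\phi_k(x)\phi_k$. By Lemma \ref{lem:band}(b),
\[
\sob{G_x}1=\sup\{v(x):v\in V,\ \sob v1\le1\}\lesssim\kappa,\qquad\|G_x\|_\infty+\|\nabla G_x\|_\infty\lesssim\kappa/\eps .
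\]
By symmetry, $\E\|PW\|_{L^1(\mu_N)}=\E|U(G_{x_1})|$. Keep the function $G_{x_1}$, and replace the node $x_1$ in $U$ by an independent copy. This changes the value by $O(Z\kappa/(N\eps))$. Let $\mathsf v_x^2=\Var_\mu\psi_{G_x}$. Then \eqref{eq:hoeff} and \eqref{eq:anti} give
\begin{equation}\label{eq:Wlow}
\E\|PW\|_{L^1(\mu_N)}\ge\frac1{4\sqrt N}\int\mathsf v_x\dd\mu(x)-\frac{C\kappa}{\sqrt{Nn}} .
\end{equation}

Consider the vector field $\cX v=\rho\nabla\phi\cdot\nabla v$. Taylor's theorem gives
\[
\psi_v=\cX v-\lambda\phi v+O\big(\eps(\nabla v)^\sharp+\eps(\nabla^2v)^\sharp\big).
\]
Also $\int\cX\phi_k\dd\mu=2\cE(\phi,\phi_k)=O(1)$. Hence $\Var_\mu\psi_{\phi_k}\ge\frac12\|\cX\phi_k\|^2-C(1+\eps^2\nu_k^{-2})$. Since $\sum_k\nu_k^2\lesssim1$ and $\eps^2\dim V\lesssim1$, orthonormality gives
\[
\int\mathsf v_x^2\dd\mu(x)=\sum_k\nu_k^2\Var_\mu\psi_{\phi_k}\ge\frac12\sum_k\nu_k^2\|\cX\phi_k\|^2-C\gtrsim\log(1/\eps)=\kappa^2 .
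\]
The last inequality is the local Weyl law with summation by parts. As $\mathsf v_x\lesssim\kappa$ for every $x$, it follows that $\int\mathsf v_x\dd\mu\gtrsim\kappa$. Since $n$ is large, \eqref{eq:Wlow} is at least $c\kappa/\sqrt N$. With \eqref{eq:GAe} and \eqref{eq:eW},
\[
\E\,GA_{\mathrm{id}}\ge c\kappa/\sqrt N-C(\eps^2+1/n).
\]
Adding a large multiple of \eqref{eq:low1} proves $\E\,GA_{\mathrm{id}}\gtrsim r_1$ for $d=2$ as well.

\paragraph{From expectation to probability.}
The gap is bounded by a constant for every sample, and $r_t\le tr_1$. Integrating Theorem \ref{thm:node} over $1\le t\le4\log N$ gives $\E\,GA_{\mathrm{id}}^2\lesssim r_1^2$. The Paley--Zygmund inequality proves the first claim.

\paragraph{The mismatch.}
Let $\tau(x)=e^{z}x$ with $z=\gamma/(d+1)$, and transport $\mu$, $f$ and $g$ by $\tau$. Then $\theta\equiv\gamma$ and $\cL_\tau=e^{-(d+2)z}J_\tau\cL J_\tau^{-1}$. The heat filter has test risk
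\[
\big|\exp(-\lambda e^{-(d+2)z})-e^{-\lambda}\big|\,\|\phi\|_{L^1(\mu)}\ge c\gamma ,
\]
while its empirical risk is at most $GA_{\mathrm{id}}$. So $GA_\tau\ge c\gamma-GA_{\mathrm{id}}$, and therefore $\max\{GA_{\mathrm{id}},GA_\tau\}\ge(GA_{\mathrm{id}}+c\gamma)/3$. This proves the second claim.\qed

\subsection{Proof of Theorem \ref{thm:graph}}\label{app:graph}
Fix $j$ and apply Appendix \ref{app:node} to the $j$-th model, with zero targets and with $\delta/K$ in place of $\delta$. The constant function $1$ belongs to $\cK$. By \eqref{eq:ulln} and \eqref{eq:outG}, the average $\bar\Phi_{\bG_j}(\bH)$ is within $O(r_{\log(K/\delta)}(N_j,\eps_j,d_j))$ of $\int\Phi(\bH,\cL_j,f_j)\dd\mu_j$, uniformly in $\bH$. By \eqref{eq:outT} and $\|\beta\|_{L^1}\lesssim\gamma_j$, this integral is within $O(\gamma_j)$ of $\bar\Phi_{\tau_j}(\bH)$. The Lipschitz property of $\ell$ and a union bound over $j$ complete the proof.\qed

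\end{document}
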